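# Sharp Normal Laws for Entropy and Rate–Distortion Estimators on Euclidean Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the masses that a distribution on $\mathbb R^d$ gives to the unit cubes of the integer grid. This paper considers the plug-in and jackknife estimators of the entropy of data observed through a known noise, and the plug-in estimator of the rate–distortion function where rate and distortion are both positive. The noise or distortion must satisfy a growth condition and a Hölder condition, which admit Gaussian and Laplace noise and every positive power of a norm. Provided that the natural asymptotic variance is finite, each estimator is shown to be $\sqrt n$-asymptotically normal about the true value, with that variance, if and only if $j^2p_{(j)}\to0$.

**Keywords:** entropy; rate–distortion function; jackknife estimator; nonparametric maximum likelihood; asymptotic normality

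**MSC:** Primary 62G05; 62G20; 94A17; 94A34

## 1. Introduction

Let $P$ be a probability distribution on the alphabet $\mathbb R^d$, let $\rho:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ be measurable, and, for a finite measure $q$ on $\mathbb R^d$, put $f_q(x)=\int e^{-\rho(x,y)}q(dy)$. The quantity studied in this paper is

$$H=\inf_q\left(-\int\ln f_q\,dP\right),\tag{1}$$

where $q$ ranges over all probability distributions on $\mathbb R^d$. If $P$ is discrete and $e^{-\rho(x,y)}$ is replaced by the indicator $1[x=y]$, then (1) is the entropy of [1]. In general it has two meanings.

First, suppose that an input with unknown distribution $G$ passes through a known noisy channel. Given the input $y$, the observation has density $c_0e^{-\rho(\cdot,y)}$ with respect to Lebesgue measure, or to counting measure on $\mathbb Z^d$. Then $q=G$ is optimal in (1), and $H-\ln c_0$ is the entropy of the observation. We call this the *noise model*.

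Second, suppose that $X$ has an arbitrary distribution $P$ and that $\rho$ measures distortion. In lossy compression, the role of entropy is played by the rate–distortion function

$$R(D)=\inf\{I(X;Y):\mathrm E\,\rho(X,Y)\le D\},\tag{2}$$

where $I$ is mutual information and $Y$ takes values in $\mathbb R^d$. Formula (1), with $\beta\rho$ in place of $\rho$, is the Lagrangian form of (2) (see [2]).

For noiseless data on a countable alphabet, much is known. The plug-in estimator is consistent [3], and it is asymptotically normal under tail conditions [4,5]. Chen, Grabchak, Stewart, Zhang and Zhang [6] gave sufficient conditions for the Miller–Madow and jackknife estimators, and left their necessity open. Mesner [7] proved a normal law for the harmonic estimator when the ordered probabilities are $o(j^{-2})$. Berry–Esseen bounds and bias asymptotics appear in [8,9].

Less is known about (1) and (2), for which the plug-in has no closed form. Harrison and Kontoyiannis [10] studied its consistency for $R(D)$. For sub-Gaussian sources and squared error, an error bound of order $n^{-1/2}$ for (1) is given in [11]. The result closest to ours is due to Ghosh, Guntuboyina, Mukherjee and Tran [12] (Corollary 2.7), who proved a normal law for the plug-in in the noise model with Gaussian noise and compactly supported $G$. For Gaussian noise, Hellinger bounds for the fitted density under moment conditions are given in [13,14]. They contain logarithmic factors and do not locate an exact threshold.

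In this paper we find the exact threshold for a large class of functions $\rho$, without assuming that $P$ follows the noise model. The threshold does not depend on $\rho$.

Some notation is needed. We write $Pg=\int g\,dP$. The symbols $\xrightarrow{L}$ and $\xrightarrow{p}$ stand for convergence in law and in probability, and $N(0,0)$ is the point mass at zero. The relation $a_n\asymp b_n$ means that $a_n/b_n$ is eventually bounded away from zero and infinity. For $k\in\mathbb Z^d$, let $Q_k=k+[0,1)^d$ and $p_k=P(Q_k)$. Let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the decreasing rearrangement of $\mathbf p=\{p_k\}$.

Let $X_1,\dots,X_n$ be an *iid* sample from $P$, with empirical distribution $P_n$. Replacing $P$ by $P_n$ in (1) and (2) gives the plug-in estimators $\hat H$ and $\hat R(D)$. Thus

$$\hat H=-\frac1n\sum_{i=1}^n\ln\hat f(X_i),$$

where $\hat f=f_{\hat q}$ and $\hat q$ is a measurably chosen nonparametric maximum likelihood estimator. Let $\hat f^{(i)}$ and $\hat H^{(i)}$ be computed without $X_i$. As in the noiseless case [15], the jackknife estimator is

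$$\hat H_{JK}=\hat H+\hat B_{JK},\qquad \hat B_{JK}=\frac{n-1}{n}\sum_{i=1}^n\left(\hat H-\hat H^{(i)}\right).$$

Our starting point is Lemma 5 of [6], which shows in the noiseless case that $\hat B_{JK}$ is nonnegative and that its mean is a rescaled increment of the bias. We use this fact in the opposite direction. The jackknife correction turns out to be controlled by a bounded empirical process, and summing the increments then controls the unbounded log-likelihood.

Section 2 states the results and gives examples. Section 3 discusses their use and their limits. All proofs are in Section 4.

## 2. Main Results

Our assumption on the noise or distortion is the following.

**Condition 1.** *The function $\rho$ satisfies $\sup_x\rho(x,x)<\infty$, and*

1. *$\rho(x,y)/\ln|x-y|\to\infty$ uniformly as $|x-y|\to\infty$;*
2. *there are $\lambda\in(0,1]$ and $\kappa,C\ge0$ such that, whenever $|y-y'|\le1$,*
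$$|\rho(x,y)-\rho(x,y')|\le C(1+|x-y|)^{\kappa}|y-y'|^{\lambda}.$$

This holds for $\rho(x,y)=\|x-y\|^s$, for every norm and every $s>0$. It holds for Gaussian, Laplace and logistic noise, and it is preserved when $\rho$ is multiplied by a positive constant.

**Lemma 1.** *Assume Condition 1 and $-\sum_kp_k\ln p_k<\infty$. Then $H$ is finite and is attained at some $q_*$. The function $f_*=f_{q_*}$ is unique $P$-almost everywhere. The variance $\sigma^2=\operatorname{Var}(\ln f_*(X_1))$ is finite if and only if*

$$\sum_kp_k\ln^2p_k<\infty.\tag{3}$$

We estimate $\sigma^2$ by $\hat\sigma^2=P_n\ln^2\hat f-\hat H^2$. The normal laws are governed by the next condition, which implies (3).

**Condition 2.** *The distribution $P$ satisfies $j^2p_{(j)}\to0$ as $j\to\infty$.*

It can often be checked as follows.

**Lemma 2.** *(a) Condition 2 holds if $\sum_k\sqrt{p_k}<\infty$. It also holds if $\Pr(|X_1|>t)=o(t^{-d})$, and in particular if $\mathrm E|X_1|^d<\infty$.*

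*(b) In the noise model, under Condition 1, $P$ satisfies Condition 2 if and only if $G$ does. The same is true of the property $p_{(j)}\asymp j^{-1/\alpha}$, for each $\alpha\in[1/2,1)$.*

### 2.1. Results for the Entropy Estimators

**Theorem 1.** *Assume Condition 1, and let $P$ be any distribution satisfying (3). Then $\hat\sigma\xrightarrow{p}\sigma$, and the following are equivalent:*

1. *Condition 2 holds;*
2. *$\sqrt n(\hat H-H)\xrightarrow{L}N(0,\sigma^2)$;*
3. *$\sqrt n(\hat H_{JK}-H)\xrightarrow{L}N(0,\sigma^2)$.*

Thus the jackknife neither enlarges nor shrinks the set of distributions with a normal law. The next theorem shows that the only obstruction is the bias, and determines its size. Put $b_n=H-\mathrm E\hat H$.

**Theorem 2.** *Assume Condition 1 and (3). Then $b_n\downarrow0$ and*

$$\sqrt n(\hat H-\mathrm E\hat H)\xrightarrow{L}N(0,\sigma^2).$$

*For $\alpha\in[1/2,1)$, we have $b_n=o(n^{\alpha-1})$ if and only if $p_{(j)}=o(j^{-1/\alpha})$. The same equivalence holds with $\mathcal O$ in place of $o$. If $p_{(j)}\asymp j^{-1/\alpha}$, then $b_n\asymp n^{\alpha-1}$.*

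No other estimator improves on this exponent uniformly. This follows from a lower bound of Wu and Yang [16].

**Proposition 1.** *Assume Condition 1 and $\rho(x,x)=0$ for all $x$. Let $\alpha\in(1/2,1)$, and let $\mathcal P_\alpha$ consist of the distributions with $p_{(j)}\le4j^{-1/\alpha}$ for all $j$. There is a $c>0$ such that, for large $n$, every estimator $T$ satisfies*

$$\sup_{P\in\mathcal P_\alpha}\left(\mathrm E(T-H)^2\right)^{1/2}\ge c\,n^{\alpha-1}/\ln n.$$

**Example 1.** *In the noise model with $d=1$ and Condition 1, let the input be a positive integer with $G(\{k\})\propto k^{-s}$, where $s>1$. Both normal laws hold if and only if $s>2$. For $s\le2$, we have $b_n\asymp n^{1/s-1}$. If instead $G(\{k\})\propto1/(k^2\ln k)$ for $k\ge2$, then both normal laws hold, although the input has infinite mean.*

### 2.2. Results for the Rate–Distortion Function

For $\beta>0$, let

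$$\Lambda(\beta,q)=-\int\ln\left(\int e^{-\beta\rho(x,y)}q(dy)\right)P(dx)-\beta D.$$

The next lemma is a version of the classical duality in [2].

**Lemma 3.** *Let $\rho$ be continuous, vanish on the diagonal, and satisfy Condition 1. Assume (3), and let $D>0$ be such that $R(D)>0$. Then $R(D)<\infty$, and there are a unique $\beta_*>0$ and some distribution $q_*$ such that*

$$\Lambda(\beta,q_*)\le R(D)\le\Lambda(\beta_*,q)\quad\text{for all }\beta>0\text{ and all }q.\tag{4}$$

Let $\sigma_D^2$ be the variance in Lemma 1, computed with $\beta_*\rho$ in place of $\rho$. This is the minimal coding variance, or rate–dispersion, of [17,18]. Let $\hat\sigma_D^2$ be the same quantity for $P_n$, taken to be zero if $\hat R(D)=0$.

**Theorem 3.** *Under the assumptions of Lemma 3, $\hat\sigma_D\xrightarrow{p}\sigma_D$. Moreover,*

$$\sqrt n\left(\hat R(D)-R(D)\right)\xrightarrow{L}N(0,\sigma_D^2)$$

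*if and only if Condition 2 holds.*

**Example 2.** *For the $d$-dimensional Student distribution with $\nu$ degrees of freedom, $p_{(j)}\asymp j^{-1-\nu/d}$. The normal laws of Theorems 1 and 3 hold if and only if $\nu>d$. Hence the moment of order $d$ in Lemma 2 cannot be lowered. In particular, under squared error, a finite source variance guarantees the normal law for $d\le2$, but not for any $d\ge3$.*

**Example 3.** *Suppose that the coordinates of $X_1$ are independent, and that each has a finite moment of some order greater than one. The Cauchy–Schwarz inequality, applied to each coordinate, gives $\sum_k\sqrt{p_k}<\infty$. Thus Condition 2 holds in every dimension.*

## 3. Discussion

When Condition 2 holds and the variances are positive, Theorems 1 and 3 justify the intervals

$$\hat H\pm z\frac{\hat\sigma}{\sqrt n},\qquad\hat H_{JK}\pm z\frac{\hat\sigma}{\sqrt n},\qquad\hat R(D)\pm z\frac{\hat\sigma_D}{\sqrt n},$$

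where $z$ is a standard normal quantile. The distribution $P$ may be discrete, continuous or singular. Condition 2 involves only the countable alphabet obtained by rounding the data down to $\mathbb Z^d$. Consequently, if one of the three normal laws holds for one admissible choice of $\rho$ and $D$, then all three hold for every admissible choice.

The results have limits. The dimension is fixed and $\rho$ is known. Condition 1 excludes the noiseless kernel, noise of bounded support, and noise with polynomial tails. We treat neither a Miller–Madow correction nor a jackknife for $R(D)$ at fixed $D$. Finally, the necessity statements concern the three estimators above. Proposition 1 leaves room for other estimators to gain logarithmic factors.

## 4. Proofs

Besides the lemma from [6], we borrow four devices. These are the optimality conditions for mixture likelihoods [2,19], bounded likelihood ratios for convex models [20], symmetrization with a quadratic offset [21], and the splitting of an empirical process over cubes [22].

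Condition 1 is in force throughout. The positive constants $c$ and $C$ may change from line to line, and do not depend on $n$, on $k$, or on the sample. Put $\varphi=e^{-\rho}$ and $U=-\ln f_*\ge0$. Fix $\gamma$ with

$$\frac14\le\frac{d}{2d+2\lambda}<\gamma<\frac12,$$

and let $\omega_k=(1+|k|)^{-4d}$, so that $\sum_k\omega_k^\gamma<\infty$. Convolution on $\mathbb Z^d$ is denoted by $*$. By Condition 1, for every $A\ge0$,

$$\varphi\ge c\ \text{ on }Q_k\times Q_k,\qquad\varphi\le C_A(1+|j-k|)^{-A}\omega_{j-k}\ \text{ on }Q_j\times Q_k.\tag{5}$$

The first lemma shows that an optimal $q$ places its mass near that of $P$. It will be applied to both $P$ and $P_n$.

**Lemma 4.** *Suppose that (1) is finite and is attained at $q$. Then*

$$P(f_{q'}/f_q)\le1\quad\text{for every distribution }q'.\tag{6}$$

*Put $q_k=q(Q_k)$, $\mathbf q=\{q_k\}$, and $\pi_k(x)=\int_{Q_k}\varphi(x,y)q(dy)/f_q(x)$. There are $C$ and $r_0$, depending only on $\rho$ and $d$, such that, with $Q_k^+=\bigcup_{|j-k|\le r_0}Q_j$,*

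$$\int_{Q_k}\frac{dP}{f_q}\le C,\qquad P\pi_k=q_k\le2\int_{Q_k^+}\pi_k\,dP,\tag{7}$$

$$q_k\le C(\omega*\mathbf p)_k,\qquad P(Q_k^+)\le C(\omega*\mathbf q)_k.\tag{8}$$

**Proof.** Let $r=f_{q'}/f_q$. Optimality gives $t^{-1}P\ln(1+t(r-1))\le0$ for $t\in(0,1/2]$. Monotone convergence as $t\downarrow0$ gives (6).

In particular, $P(\varphi(\cdot,y)/f_q)\le1$ for all $y$. The $q$-average of the left side is one, so equality holds for $q$-almost all $y$. Integrating over $y\in Q_k$ gives $P\pi_k=q_k$. Taking $y=k$ and using (5) gives the first bound in (7). Hence, for $y\in Q_k$ and $r_0$ large enough,

$$\int_{\mathbb R^d\setminus Q_k^+}\frac{\varphi(x,y)}{f_q(x)}P(dx)\le C\sum_{|l|>r_0}\omega_l\le\frac12.$$

Integrating over $y\in Q_k$ completes (7).

Since $\pi_k\le1$, the first part of (8) follows. By (7) and (5), $p_j\le C\sup_{Q_j}f_q\le C(\omega*\mathbf q)_j$. Summing over $|j-k|\le r_0$ gives the second part. □

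**Proof of Lemma 1.** The choice $q=\sum_kp_k\delta_k$ gives $f_q\ge cp_k$ on $Q_k$, so $H<\infty$. The set $\mathcal M$ of subprobability measures is compact and metrizable in the vague topology, and $q\mapsto f_q(x)$ is continuous on it. By Fatou's lemma, $-P\ln f_q$ attains its minimum on $\mathcal M$. A minimizer has mass one, since otherwise it could be scaled up. Strict convexity of $-\ln$ gives the uniqueness of $f_*$.

Write $p(x)=p_k$ for $x\in Q_k$. By (7), $P(p/f_*)\le C$. By (5), $P(f_*/p)\le\sum_k\sup_{Q_k}f_*\le C$. Thus $\ln f_*-\ln p$ has finite moments of all orders, which proves the last claim. □

Let $\psi(x)=\min(x,x^\gamma)$. For a summable nonnegative sequence $\mathbf a=\{a_k\}$, define

$$\Psi_n(\mathbf a)=\sum_k\psi(na_k),\qquad M_s(\mathbf a)=\#\{k:sa_k\ge1\}.$$

The function $\psi$ is increasing and subadditive. It satisfies $\psi(tx)\le t^\gamma\psi(x)$ for $t\le1$, and $\psi(tx)\le t\psi(x)$ for $t\ge1$. Hence

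$$\Psi_n(\omega*\mathbf a)\le\Big(\sum_l\omega_l^\gamma\Big)\Psi_n(\mathbf a)\le C\Psi_n(\mathbf a).\tag{9}$$

**Lemma 5.** *For $\alpha\in[1/2,1)$, the statements $a_{(j)}=o(j^{-1/\alpha})$, $M_n(\mathbf a)=o(n^\alpha)$ and $\Psi_n(\mathbf a)=o(n^\alpha)$ are equivalent. So are their versions with $\mathcal O$, and their versions with $\asymp$.*

**Proof.** In each version the first two statements are equivalent, because $M_s\ge j$ exactly when $sa_{(j)}\ge1$. Next,

$$M_n\le\Psi_n=\int_0^\infty M_{n/t}\,\psi'(t)\,dt,\qquad\int_0^\infty t^{-\alpha}\psi'(t)\,dt<\infty.$$

If $M_n=\mathcal O(n^\alpha)$, then $M_s\le Cs^\alpha$ for all $s>0$. This proves the $\mathcal O$ version, and dominated convergence proves the $o$ version. It also shows that $M_n\asymp n^\alpha$ implies $\Psi_n\asymp n^\alpha$.

Finally, suppose $\Psi_n\asymp n^\alpha$. For a large fixed $A$, the integral over $t\notin[1/A,A]$ is at most $\Psi_n/2$. Then $\psi(A)M_{An}\ge\Psi_n/2$, and so $M_n\asymp n^\alpha$. □

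**Proof of Lemma 2.** (a) A decreasing summable sequence is $o(1/j)$, which gives the first claim. For a small $c$ and large $j$, at most $j$ cubes meet the ball $\{|x|\le cj^{1/d}\}$. Therefore

$$jp_{(2j)}\le\sum_{i>j}p_{(i)}\le\Pr(|X_1|>cj^{1/d})=o(1/j).$$

(b) Let $\mathbf G=\{G(Q_k)\}$. By (5), $cG(Q_k)\le p_k\le C(\omega*\mathbf G)_k$. Then (9) gives $\Psi_n(\mathbf p)\asymp\Psi_n(\mathbf G)$, and Lemma 5 applies. □

From now on we assume (3). The next three lemmas bound the bias from above. Define

$$v_q=\frac{f_q-f_*}{f_q+f_*}\in[-1,1],\qquad\hat v_n=v_{\hat q},\qquad S_n=(P_n-P)\hat v_n.$$

**Lemma 6.** *We have $(P_n+P)\hat v_n^2\le2S_n$. For $n\ge2$, the variables $\xi_i=\sum_{j\ne i}\ln(\hat f^{(i)}(X_j)/\hat f(X_j))$ lie in $[0,1]$, their average is $\hat B_{JK}$, and*

$$(n-1)(b_{n-1}-b_n)=\mathrm E\hat B_{JK}\le4\,\mathrm ES_n+2\,\mathrm ES_{n-1}.\tag{10}$$

**Proof.** For $r>0$ and $v=v(r)=(r-1)/(r+1)$, we have

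$$r-1=\frac{2v}{1-v}\ge2v+v^2,\qquad\frac1r-1=\frac{-2v}{1+v}\ge-2v+v^2.$$

By (6), $P(\hat f/f_*)\le1$ and $P_n(f_*/\hat f)\le1$. Hence

$$P\hat v_n^2\le-2P\hat v_n,\qquad P_n\hat v_n^2\le2P_n\hat v_n.\tag{11}$$

Adding these gives the first claim. They also show that $P_n\hat v_n$ and $-P\hat v_n$ both lie in $[0,S_n]$.

The optimality of $\hat f^{(i)}$ gives $\xi_i\ge0$. From $\ln r\le r-1$ and (6) for $P_n$,

$$\xi_i\le\sum_{j\ne i}\left(\frac{\hat f^{(i)}(X_j)}{\hat f(X_j)}-1\right)\le1-\frac{\hat f^{(i)}(X_i)}{\hat f(X_i)}.\tag{12}$$

Thus $\xi_i\le1$ and $\hat f^{(i)}(X_i)\le\hat f(X_i)$. Summing the identities $\xi_i=n\hat H+\ln\hat f(X_i)-(n-1)\hat H^{(i)}$ gives $\sum_i\xi_i=n\hat B_{JK}$. The equality in (10) follows from the definition of $\hat B_{JK}$.

For $0<r'\le r$,

$$v(r)-v(r')\ge\frac{2(r-r')}{(1+r)^2}=\frac12\left(1-v(r)^2\right)\left(1-\frac{r'}r\right),$$

so $1-r'/r\le2v(r)-2v(r')+v(r)^2$. Apply this to (12) with $i=n$. By exchangeability, and because $X_n$ is independent of $\hat v_{n-1}$,

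$$\mathrm E\hat B_{JK}=\mathrm E\xi_n\le2\,\mathrm EP_n\hat v_n+\mathrm EP_n\hat v_n^2-2\,\mathrm EP\hat v_{n-1}.$$

Now (11) gives (10). □

**Lemma 7.** *Let $x_1,\dots,x_m\in Q_k$, let $s_1,\dots,s_m\ge1$, and let $Z\ge m\ge1$. Let $T$ be the set of vectors with coordinates*

$$t_i=\frac{f_\nu(x_i)-s_i}{f_\nu(x_i)+s_i},$$

*where $\nu$ ranges over the finite measures with $\sum_j\omega_{k-j}\nu(Q_j)\le Z$. For independent symmetric signs $\varepsilon_i$,*

$$\mathrm E\sup_{t\in T}\sum_{i=1}^m\left(2\varepsilon_it_i-\tfrac12t_i^2\right)\le CZ^\gamma,$$

*where $C$ depends only on $\rho$, $d$ and $\gamma$.*

**Proof.** We use the following form of Theorem 2.6.9 in [23]. Let $\mu$ be a probability measure. Suppose that a class of functions bounded by $e$ has an $\epsilon$-net in $L^2(\mu)$ of size at most $C_0\epsilon^{-V}$, for all $\epsilon\in(0,1]$. Then its closed convex hull has an $\epsilon$-net of size at most $\exp(C\epsilon^{-2V/(V+2)})$, where $C$ depends only on $C_0$ and $V$. We take $\mu$ uniform on $x_1,\dots,x_m$ and $V=d/\lambda$. The exponent is then $w=2d/(d+2\lambda)<2$.

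Let $\mathcal N(\delta)$ be the $\delta$-covering number of $T$ in the norm $(m^{-1}\sum_it_i^2)^{1/2}$. We first show that, for every $\eta>0$,

$$\ln\mathcal N(\delta)\le C_\eta Z^\eta\delta^{-w-\eta},\qquad0<\delta\le1.\tag{13}$$

Since $s_i\ge1$, the coordinate $t_i$ is a 2-Lipschitz function of $\ln(1+f_\nu(x_i))$. It therefore suffices to cover the functions $\ln(1+f_\nu)$.

Let $r=(Z/\delta)^{1/A}$, with $A$ to be chosen. By (5), the cubes $Q_j$ with $|j-k|>r$ contribute at most $C_Ar^{-A}Z=C_A\delta$ to $f_\nu$ on $Q_k$. By Condition 1, the remaining cubes can be split into $J\le Cr^{d+d\kappa/\lambda}$ subcubes $Q'_l$ such that

$$|\rho(x,y)-\rho(x,y')|\le\left(\frac{|y-y'|}{\operatorname{diam}Q'_l}\right)^\lambda,\qquad x\in Q_k,\quad y,y'\in Q'_l.$$

Pick $y_l\in Q'_l$. The functions $\varphi(\cdot,y)/\varphi(\cdot,y_l)$ on $Q_k$, for $y\in Q'_l$, take values in $[1/e,e]$. They have a uniform $\epsilon$-net of size at most $C\epsilon^{-d/\lambda}$. Let $\mathcal H_l$ be their closed convex hull. The remaining part of $f_\nu$ has the form

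$$\sum_{l=1}^J\nu(Q'_l)\,\varphi(\cdot,y_l)\,h_l,\qquad h_l\in\mathcal H_l,\quad\nu(Q'_l)\le CZr^{4d}.$$

Round each mass down to a multiple of $\delta/J$. This changes the sum by at most $e\delta$. Then replace each $h_l$ by a nearest point $h_l'$ of a $(\delta/J)$-net contained in $\mathcal H_l$. This changes the logarithm of one plus the sum by at most

$$\max_l|\ln h_l-\ln h_l'|\le e\sum_l|h_l-h_l'|,$$

which has norm at most $e\delta$. We have built a $C\delta$-net whose cardinality has logarithm at most

$$J\ln(CZr^{4d}J/\delta)+CJ(J/\delta)^w.$$

Taking $A$ large and rescaling $\delta$ gives (13).

Now choose $\eta$ so that $w'=w+\eta<2$ and $\eta+w'/(2+w')\le\gamma$. This is possible because $w/(2+w)=d/(2d+2\lambda)$. Let $t^\circ$ be a nearest point to $t$ in a minimal $\delta$-net of $T$. Since $t_i^2\ge(t_i^\circ)^2/2-(t_i-t_i^\circ)^2$, the expectation in the lemma is at most

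$$\mathrm E\max_{t^\circ}\sum_i\left(2\varepsilon_it_i^\circ-\tfrac14(t_i^\circ)^2\right)+\frac{m\delta^2}2+2\,\mathrm E\sup_t\sum_i\varepsilon_i(t_i-t_i^\circ).$$

We have $\mathrm E\exp\{(2\varepsilon_iu-u^2/4)/8\}\le1$ for every real $u$. So the first term is at most $8\ln\mathcal N(\delta)$. Chaining along nets of radii $2^{-j}\delta$ bounds the last term by

$$C\sqrt m\sum_{j\ge1}2^{-j}\delta\sqrt{\ln\mathcal N(2^{-j}\delta)}\le C\sqrt{mZ^\eta}\,\delta^{1-w'/2}.$$

With $\delta=m^{-1/(2+w')}$, the total is at most $CZ^\eta m^{w'/(2+w')}\le CZ^\gamma$. □

**Lemma 8.** *We have $b_n\downarrow0$, and*

$$\mathrm E\hat B_{JK}\le\frac{C\Psi_n(\mathbf p)}n,\qquad b_n\le C\sum_{j>n}\frac{\Psi_j(\mathbf p)}{j^2}.\tag{14}$$

**Proof.** Let $X_1',\dots,X_n'$ be an independent copy of the sample. Let $V_k$ count the points of both samples in $Q_k$, and put $\mathbf V=\{V_k\}$. By (8) for $P_n$, there is a constant $C_1\ge1$ such that $\hat q$ belongs to

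$$\mathcal M_0=\{q\in\mathcal M:nq(Q_k)\le C_1(\omega*\mathbf V)_k\text{ for all }k\}.$$

Lemma 6 gives $S_n\le2S_n-\frac12(P_n+P)\hat v_n^2$. Writing integrals against $P$ as expectations over the second sample, we obtain

$$n\mathrm ES_n\le\mathrm E\sup_{q\in\mathcal M_0}\sum_i\left(2v_q(X_i)-2v_q(X_i')-\tfrac12v_q(X_i)^2-\tfrac12v_q(X_i')^2\right).$$

The set $\mathcal M_0$ is unchanged when $X_i$ and $X_i'$ are exchanged. We may therefore insert random signs and separate the two samples. This gives

$$n\mathrm ES_n\le2\,\mathrm E\sup_{q\in\mathcal M_0}\sum_i\left(2\varepsilon_iv_q(X_i)-\tfrac12v_q(X_i)^2\right).$$

Each point with $nf_*(X_i)<1$ contributes at most 2 to the sum. By (7), the expected number of such points in $Q_k$ is at most $\min(np_k,C)\le C\psi(np_k)$.

For the other points, condition on both samples and take the supremum separately in each cube. Apply Lemma 7 with $\nu=nq$, $s_i=nf_*(X_i)$, and $Z=C_1(\omega*\omega*\mathbf V)_k\ge V_k$. These points contribute at most

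$$C\sum_k(\omega*\omega*\mathbf V)_k^\gamma\le C\sum_kV_k^\gamma.$$

Since $V_k$ is an integer with mean $2np_k$, we have $\mathrm EV_k^\gamma\le\psi(2np_k)$. Thus $n\mathrm ES_n\le C\Psi_n(\mathbf p)$, and (10) gives the first part of (14).

We have $b_n\ge0$ because $\hat H\le P_nU$, and $b_n$ is nonincreasing by Lemma 6. For $\epsilon>0$, the functions $\ln(\epsilon+f_q)$ are uniformly bounded and depend continuously on $q$ in the compact set $\mathcal M$. Such a class obeys the uniform law of large numbers ([24], Example 19.8). Hence

$$\liminf_n\mathrm E\hat H\ge\min_{q\in\mathcal M}\left(-P\ln(\epsilon+f_q)\right).$$

By compactness and Fatou's lemma, the right side tends to $H$ as $\epsilon\downarrow0$. So $b_n\to0$, and summing (10) gives the second part of (14). □

We turn to the lower bound. Let

$$\Pi_x(dy)=\frac{\varphi(x,y)}{f_*(x)}q_*(dy),\qquad\Gamma_n(dx,dy)=P_n(dx)\Pi_x(dy),\qquad L_n=n(P_nU-\hat H).$$

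Then $L_n\ge0$ and $\mathrm EL_n=nb_n$. Below, $g$ is regarded as a function of the second variable $y$.

**Lemma 9.** *There are a sequence $\mathbf a$ with $\Psi_n(\mathbf a)\asymp\Psi_n(\mathbf p)$, a constant $c_1\in(0,1]$, and nonrandom nonnegative integers $m_n\ge M_n(\mathbf a)-C$ with the following property. For each $n$, there is a sample-dependent function $g:\mathbb R^d\to[-1,1]$ such that $\Sigma_n=n(\Gamma_ng-q_*g)$ is nonnegative and*

$$\mathrm E\Sigma_n\ge c_1m_n,\qquad\mathrm E\Sigma_n^2\le m_n^2,\qquad nq_*g^2=m_n,\qquad n\Gamma_ng^2\le m_n+\Sigma_n.\tag{15}$$

*Moreover, $nb_n\ge c_1^2m_n/4$.*

**Proof.** Use the notation of Lemma 4 with $q=q_*$. By (8) and (9), $\Psi_n(\mathbf q)\asymp\Psi_n(\mathbf p)$. For $A\ge1$, call $k$ *dominant* if $(\omega*\mathbf q)_k\le Aq_k$. The other indices contribute at most

$$A^{-\gamma}\Psi_n(\omega*\mathbf q)\le CA^{-\gamma}\Psi_n(\mathbf q)$$

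to $\Psi_n(\mathbf q)$. Fix $A$ so that $CA^{-\gamma}\le1/2$. Let $a_k=q_k$ for dominant $k$, and $a_k=0$ otherwise. Then $\Psi_n(\mathbf a)\asymp\Psi_n(\mathbf p)$.

For dominant $k$, (7), (8) and the Cauchy–Schwarz inequality give

$$q_k^2\le4P(Q_k^+)\,P\pi_k^2\le Cq_kP\pi_k^2.$$

So $P\pi_k^2\ge2c_2q_k$ for some $c_2\in(0,1]$. Let $\mathcal K_n$ be the set of dominant $k$ with $1/n\le q_k\le c_2$. Its size $m_n$ is at least $M_n(\mathbf a)-1/c_2$.

For $k\in\mathcal K_n$, put $W_k=\sqrt{n/q_k}\,(P_n\pi_k-q_k)$. Since $0\le\pi_k\le1$ and $P\pi_k=q_k$,

$$c_2\le\mathrm EW_k^2\le1,\qquad\mathrm EW_k^4\le3+\frac1{nq_k}\le4.$$

Hölder's inequality gives $\mathrm E|W_k|\ge c_2^{3/2}/2=:c_1$.

Let $g=\pm(nq_k)^{-1/2}$ on $Q_k$ for $k\in\mathcal K_n$, with the sign of $W_k$ (positive if $W_k=0$). Let $g=0$ elsewhere. Then $nq_*g^2=m_n$, and

$$\Sigma_n=\sum_{k\in\mathcal K_n}|W_k|,\qquad n\Gamma_ng^2=\sum_{k\in\mathcal K_n}\left(1+\frac{W_k}{\sqrt{nq_k}}\right).$$

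This proves (15).

For $t\in[0,1]$, let $q^t$ be the distribution proportional to $e^{tg}q_*$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\ln q_*(e^{tg})\le tq_*g+t^2m_n/n.\tag{16}$$

Jensen's inequality now gives

$$L_n\ge nP_n\ln\frac{f_{q^t}}{f_*}=\sum_i\ln\Pi_{X_i}(e^{tg})-n\ln q_*(e^{tg})\ge t\Sigma_n-t^2m_n.$$

Take expectations with $t=c_1/2$. □

**Proof of Theorem 2.** By Lemma 5 and (14), the bound $p_{(j)}=o(j^{-1/\alpha})$ gives $b_n=o(n^{\alpha-1})$. Conversely, Lemma 9 gives $M_n(\mathbf a)\le C(1+nb_n)$. So $b_n=o(n^{\alpha-1})$ implies $\Psi_n(\mathbf p)\asymp\Psi_n(\mathbf a)=o(n^\alpha)$, and hence $p_{(j)}=o(j^{-1/\alpha})$. The same argument works for $\mathcal O$. If $p_{(j)}\asymp j^{-1/\alpha}$, then $M_n(\mathbf a)\asymp n^\alpha$, and Lemma 9 supplies the matching lower bound on $b_n$.

It remains to prove the normal law. For every $A>0$, there is a $C_A$ such that $u^2\le C_A(e^{-u}-1+u)$ for all $u\le A$. Therefore any function $\tau$ with $\tau\le2U$ and $P_ne^{-\tau}\le1$ satisfies

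$$P_n\tau^2\le C_AP_n\tau+4P_n\left(U^21[2U>A]\right).\tag{17}$$

By (6) and $\hat f\le1$, this applies to $\tau=\ln(\hat f/f_*)$. Here $\mathrm EP_n\tau=b_n\to0$. Since $PU^2<\infty$, we conclude that

$$\mathrm EP_n\tau^2\to0.\tag{18}$$

Let $L^{(i)}$ be the analogue of $L_n$ for the sample without $X_i$. Then $L_n-L^{(i)}=\tau(X_i)-\xi_i$. The Efron–Stein inequality and $0\le\xi_i\le1$ give

$$\frac{\operatorname{Var}L_n}n\le\frac1n\sum_i\mathrm E\left(L_n-L^{(i)}\right)^2\le2\,\mathrm EP_n\tau^2+2\,\mathrm E\hat B_{JK}.$$

By dominated convergence, $\Psi_n(\mathbf p)=o(n)$. So the right side tends to zero, by (14) and (18). Finally,

$$\sqrt n(\hat H-\mathrm E\hat H)=\sqrt n(P_nU-H)-\frac{L_n-\mathrm EL_n}{\sqrt n},$$

and the central limit theorem completes the proof. □

**Proof of Theorem 1.** With $\tau$ as in (18), $\hat\sigma$ differs from the sample standard deviation of $U$ by at most $(P_n\tau^2)^{1/2}$. Thus $\hat\sigma\xrightarrow{p}\sigma$.

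By Theorem 2, statements 1 and 2 are each equivalent to $\sqrt n\,b_n\to0$. If they hold, then (14) and Lemma 5 give $\sqrt n\,\mathrm E\hat B_{JK}\to0$. Since $\hat B_{JK}\ge0$, statement 3 follows.

Now assume statement 3. Put $T_n=\sqrt n(\hat H_{JK}-H)$, $\ell_n=nb_n$, and $y_n=\sqrt n\,b_n$. By (10),

$$\mathrm ET_n=-\sqrt n(\ell_n-\ell_{n-1}).$$

We have $T_n\ge\sqrt n(\hat H-H)$, and the previous proof gives $\operatorname{Var}\hat H=\mathcal O(1/n)$. So the negative part of $T_n$ has $L^2$ norm at most $C+y_n$. Let $T_n^A$ be $T_n$ clipped to $[-A,A]$. By the Cauchy–Schwarz inequality,

$$\mathrm ET_n\ge\mathrm ET_n^A-(C+y_n)\Pr(T_n<-A)^{1/2}.$$

Statement 3 implies that $T_n$ is tight and that $\mathrm ET_n^A\to0$. Hence, for each $\epsilon>0$, there is an $n_0$ such that

$$\ell_n-\ell_{n-1}\le\epsilon(1+y_n)/\sqrt n,\qquad n>n_0.$$

Summation gives

$$y_n\le\frac{\ell_{n_0}}{\sqrt n}+2\epsilon\left(1+\max_{n_0<j\le n}y_j\right).$$

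Taking $\epsilon=1/4$ shows that $y_n$ is bounded. Letting $\epsilon\downarrow0$ then shows that $y_n\to0$, which gives statement 1. □

**Proof of Proposition 1.** By Theorem 1 of [16], every estimator of the entropy of a distribution on $K\ge2$ letters, based on $2K$ observations, has worst-case mean squared error at least $c/\ln^2K$.

Let $K=\lfloor n^\alpha\rfloor$ and $\epsilon=K/n$. Given $\eta>0$, choose $x_0,\dots,x_K$ in distinct cubes and so far apart that $\sum_j\varphi(x_j,y)\le1+\eta$ for all $y$. Consider $P=(1-\epsilon)\delta_{x_0}+\epsilon P'$, where $P'$ is any distribution on $\{x_1,\dots,x_K\}$. For $1\le j\le K$, we have $p_{(j+1)}\le\epsilon/j\le j^{-1/\alpha}$, so $P\in\mathcal P_\alpha$.

The choice $q=P$ and Gibbs' inequality show that $H$ is within $\eta$ of the Shannon entropy of $P$. That entropy is a known constant plus $\epsilon$ times the Shannon entropy of $P'$.

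With probability at least $1/2$, at most $2K$ of the observations differ from $x_0$. Conditionally on this event, the sample can be simulated from $2K$ observations of $P'$. Therefore

$$\frac{c\epsilon^2}{\ln^2K}\le4\sup_{P\in\mathcal P_\alpha}\mathrm E(T-H)^2+4\eta^2.$$

Let $\eta\downarrow0$. □

**Proof of Lemma 3.** Taking $Y=\lfloor mX\rfloor/m$ with $m$ large shows that $R$ is finite on $(0,\infty)$. Taking $Y=\lfloor X\rfloor1[|\lfloor X\rfloor|>m]$ shows that $R(D')\to0$ as $D'\to\infty$. Since $R$ is convex and $R(D)>0$, it has a subgradient $-\beta_*<0$ at $D$.

The joint laws allowed in (2) form a weakly compact set, and mutual information is lower semicontinuous. So an optimal $Y$ exists. Let $q_*$ be its distribution.

Write KL for relative entropy. The Gibbs variational formula states that

$$\Lambda(\beta,q)=\inf_{\Pi'}\left\{\int\mathrm{KL}(\Pi'_x\|q)\,P(dx)+\beta\left(\mathrm E\rho(X,Y)-D\right)\right\},\tag{19}$$

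where $\Pi'$ ranges over the conditional laws of $Y$ given $X$. The integral is at least $I(X;Y)$, with equality when $q$ is the law of $Y$. Inserting the optimal channel gives the left inequality in (4). The subgradient inequality gives the right one.

Let $U_\beta(x)=-\ln\int e^{-\beta\rho(x,y)}q_*(dy)$. As a function of $\beta$, it is concave and nondecreasing, and it vanishes at zero. Hence

$$|U_\beta-U_{\beta_*}|\le|\beta/\beta_*-1|\,U_{\beta_*}.\tag{20}$$

It is strictly concave unless $\rho(x,\cdot)$ is $q_*$-almost surely constant. If that exception occurred for $P$-almost all $x$, then $\Lambda(\beta,q_*)$ would be a multiple of $\beta$. It could not then have the positive maximum $R(D)$ at $\beta_*$. Thus $\Lambda(\cdot,q_*)$ is strictly concave. Any other pair $(\beta',q')$ satisfying (4) has $\Lambda(\beta',q_*)\ge R(D)$, so $\beta'=\beta_*$. □

**Proof of Theorem 3.** After multiplying $\rho$ and $D$ by $\beta_*$, we may assume $\beta_*=1$. Then the $q_*$ of Lemma 3 is optimal in (1), and we use it in Lemma 9. We have $R(D)=H-D$ and $\sigma_D=\sigma$. Put

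$$Z_n=\sqrt n(P_nU-H),\qquad\Delta_n=\sqrt n\left(\hat R(D)-R(D)\right)-Z_n.$$

Then $Z_n\xrightarrow{L}N(0,\sigma^2)$. Formula (19) for $P_n$ gives $\hat R(D)\ge\hat H-D$, that is,

$$\Delta_n\ge-L_n/\sqrt n.\tag{21}$$

*An upper bound on $\Delta_n$.* We construct a channel that is feasible for $P_n$. Let $\Gamma(dx,dy)=P(dx)\Pi_x(dy)$. By (20), we may differentiate $\Lambda(\beta,q_*)$ under the integral at its maximum, which gives $\Gamma\rho=D$. The bound $\rho^2e^{-\rho}\le Ce^{-\rho/2}$, Condition 1 and (7) give $\Gamma\rho^2<\infty$. Hence

$$e_n:=\Gamma_n\rho-D=\mathcal O_p(n^{-1/2}).$$

With $g$ from Lemma 9, define

$$\bar g(x,y)=g(y)-\Pi_xg,\qquad\zeta(x,y)=\varphi(x,y)-\Pi_x\varphi(x,\cdot).$$

The number $\Gamma(\zeta\rho)$ is the average over $x$ of the covariance of $e^{-\rho}$ and $\rho$ under $\Pi_x$. It is strictly negative, because $\Pi_x$ is equivalent to $q_*$ and, by the previous proof, $\rho(x,\cdot)$ is nonconstant for $x$ in a set of positive probability. For $t\in[0,1]$, set

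$$u=t\bar g+s\zeta,\qquad s=-\frac{e_n+t\,\Gamma_n(\bar g\rho)}{\Gamma_n(\zeta\rho)}.$$

By the law of large numbers and the Cauchy–Schwarz inequality, there is a constant $t_0>0$ such that, with probability tending to one, for all $t\le t_0$,

$$s^2+\Gamma_nu^2\le C\left(e_n^2+t^2\Gamma_ng^2\right),\qquad|u|\le1.$$

On this event, $(1+u)\Pi_x$ is a channel with distortion exactly $D$ under $P_n$. Its mutual information is at most its average relative entropy with respect to $q^t$. Thus

$$\hat R(D)\le\Gamma_n\Big[(1+u)\big(\ln(1+u)+U(x)-\rho-tg+\ln q_*(e^{tg})\big)\Big].$$

Use $(1+u)\ln(1+u)\le u+u^2$, $\Pi_xu=0$, and $2t|ug|\le u^2+t^2g^2$. Together with (15) and (16), these give, on the same event,

$$\sqrt n\,\Delta_n\le-t\Sigma_n+Ct^2(m_n+\Sigma_n)+Cne_n^2.\tag{22}$$

Taking $t=0$ shows that $\max(\Delta_n,0)\xrightarrow{p}0$.

*Sufficiency.* Under Condition 2, $\mathrm EL_n=nb_n=o(\sqrt n)$. Then (21) gives $\Delta_n\xrightarrow{p}0$, and the normal law follows.

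*Necessity.* Suppose that the normal law holds. Then $Z_n$ and $Z_n+\min(\Delta_n,0)$ have the same limit law. The nonnegative variable

$$\arctan Z_n-\arctan\left(Z_n+\min(\Delta_n,0)\right)$$

therefore has mean tending to zero. Since $Z_n$ is tight, $\Delta_n\xrightarrow{p}0$.

By (15) and the Paley–Zygmund inequality, $\Sigma_n\ge c_1m_n/2$ with probability at least $c_1^2/4$. When this occurs, (22) with a small fixed $t>0$ gives $\Delta_n\le-cm_n/\sqrt n+o_p(1)$. Hence $m_n=o(\sqrt n)$. Lemmas 5 and 9 now give Condition 2.

*The variance estimator.* By (21), (22) and $b_n\to0$, we have $\hat R(D)\xrightarrow{p}R(D)>0$. On the event $\hat R(D)>0$, let $(\hat\beta,\tilde q)$ satisfy (4) for $P_n$, and let $\Lambda_n$ be the empirical version of $\Lambda$.

The concave functions $\Lambda_n(\cdot,q_*)$ converge pointwise in probability to $\Lambda(\cdot,q_*)$, which has its unique maximum $R(D)$ at 1. Since $\Lambda_n(\hat\beta,q_*)\ge\hat R(D)$, it follows that $\hat\beta\xrightarrow{p}1$.

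Put $\tilde U(x)=-\ln\int e^{-\hat\beta\rho(x,y)}\tilde q(dy)$ and $\tau=U_{\hat\beta}-\tilde U$. By (20),

$$P_n\tau=\Lambda_n(\hat\beta,q_*)-\hat R(D)\xrightarrow{p}0,$$

and $\tau\le2U$ when $\hat\beta\le2$. By (6), applied to $P_n$ and $\hat\beta\rho$, we have $P_ne^{-\tau}\le1$. Thus (17) and (20) give $P_n(\tilde U-U)^2\xrightarrow{p}0$. Since $\hat\sigma_D$ is the sample standard deviation of $\tilde U$, we obtain $\hat\sigma_D\xrightarrow{p}\sigma_D$. □
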